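# Cross-validation and the best attainable integrated square error in the convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deconvolution density estimator with spectral cut-off kernel, for a known noise whose characteristic function has no zeros. We ask how close a data-driven procedure can come to the smallest integrated square error (ISE) over all bandwidths. The comparison is made in probability, at every fixed square integrable density that is not band-limited.

On the real line, for any noise density with summable local suprema, the infimum of the factors $c\ge1$ that an estimator can guarantee is exactly $\max(1,\Gamma-1)$. Here $\Gamma$ is determined by the tails of the limit laws of the ISE. Cross-validation with a suitable penalty approaches this value. Ordinary cross-validation, over the bandwidths whose variance bound is at most one, is asymptotically optimal for polynomial noise and for exponential noise of index $s<1$. For $s\ge1$, which includes Cauchy and Gaussian noise, no estimator stays within a bounded factor at every density. In dimension two or more, by contrast, cross-validation over all bandwidths is asymptotically optimal whenever the characteristic function of the noise has radial modulus, however fast it decreases.

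MSC: 62G05, 62G07, 62G20

Keywords: convolution density estimation, bandwidth selection, cross-validation, integrated square error, oracle inequality, minimal penalty

## 1 Introduction

We observe

$$Y_i=X_i+e_i,\qquad i=1,\dots,n,$$

where the $X_i$ have an unknown density $f$, the $e_i$ have a known density $\eta$, and all these variables are independent. They are real, except in Section 3.3. We write $\Phi^p(u)=\int e^{iux}p(x)dx$, $g=f\star\eta$, and $\|\cdot\|$ for the $L_2$ norm. Throughout the paper $\Phi^\eta$ has no zeros.

Let $\Phi_n$ be the empirical characteristic function of the observations. For the kernel with Fourier transform $I[|u|\le1]$ and the bandwidth $h=1/m$, the deconvolution estimator is

$$f_{n,m}(x)=\frac1{2\pi}\int_{|u|\le m}e^{-iux}\frac{\Phi_n(u)}{\Phi^\eta(u)}du .$$

Its integrated square error is $ISE(m)=\|f_{n,m}-f\|^2$. We compare an arbitrary $L_2$-valued estimator $T_n$ with the best bandwidth for the sample at hand, through

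$$R_n(T_n,f)=\frac{\|T_n-f\|^2}{\inf_{m\ge0}ISE(m)} .$$

The *spectrum* of a function is the support of its Fourier transform. The function is *band-limited* if its spectrum is compact. Let $\mathcal D$ be the set of densities in $L_2$, and let $\mathcal F$ consist of those that are not band-limited. (For the others the bias vanishes at a finite $m$ and the rate is parametric.) We call $T_n$ *asymptotically optimal* if $R_n(T_n,f)\le1+o_P(1)$ for every $f\in\mathcal F$. More generally, with $\inf\emptyset=\infty$, we put

$$C_\eta=\inf\big\{c\ge1:\ \text{some }(T_n)\text{ satisfies }P_f(R_n(T_n,f)\le c)\to1\text{ for all }f\in\mathcal F\big\}.$$

The usual examples of noise satisfy, for large $|u|$ and positive constants $c_1,c_2$,

$$c_1|u|^{-\nu}e^{-\gamma|u|^s}\le|\Phi^\eta(u)|\le c_2|u|^{-\nu}e^{-\gamma|u|^s}.\tag{1}$$

The noise is *polynomial* if $\gamma=0$ and $\nu>0$, and *exponential of index $s$* if $\gamma,s>0$.

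With direct observations, least squares cross-validation is asymptotically optimal by the theorems of Hall (1983) and Stone (1984). Stefanski and Carroll (1990) adapted the criterion to noisy observations. For polynomial noise, optimality results were obtained by Hesse (1999), by Youndjé and Wells (2002, 2008) and, for a ridge estimator, by Hall and Meister (2007). Butucea (2004) studied the limit law of the ISE of $f_{n,m}$ and proposed those calculations as a starting point for cross-validation.

Less is known for exponential noise. Holzmann and Boysen (2006) found a chi-square limit for the ISE, and van Es and Uh (2004) showed that the pointwise asymptotics change at $s=1$. Comte, Rozenholc and Taupin (2006) proved oracle inequalities in expectation. Their leading constant is larger than one, and for $s>1/3$ their penalty is of larger order than the variance. Comte and Lacour (2013) treat adaptation in the multivariate model, and Butucea and Tsybakov (2008) obtain sharp minimax results when the bias dominates. Unbiased risk estimation is generally considered unreliable in severely ill-posed problems; see Cavalier and Golubev (2006), Lucka *et al.* (2018) and Kent (2024). To our knowledge, the noises that admit an asymptotically optimal procedure have not been identified.

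In Section 2 we show that $C_\eta=\max(1,\Gamma_\eta-1)$, assuming that the local suprema of $\eta$ are summable and nothing about the decay of $\Phi^\eta$. It follows that cross-validation is asymptotically optimal as soon as any estimator is, except possibly when $\Gamma_\eta=2$. In Section 3 we locate the boundary at $s=1$ for the family (1), and we compute $\Gamma_\eta$ for a critical family. We then prove that the obstruction disappears in dimension $d\ge2$ when $|\Phi^\eta|$ is radial. Section 4 contains auxiliary results.

The constant $\Gamma_\eta$ plays the part of a minimal penalty in the sense of Birgé and Massart (2007), and it is related to the risk hull of Cavalier and Golubev (2006). The main new point is that it bounds the performance of *every* estimator, with the exact constant. The lower bound opposes one smooth density to rougher ones, as in Brown and Low (1996) and Tsybakov (2000). It uses many frequency ranges at once, as in Spokoiny (1996).

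## 2 Results

Put $\mu(du)=w(u)du$ with $w=1/(2\pi|\Phi^\eta|^2)$, and

$$V(m)=\mu(|u|\le m),\qquad B(m)=\frac1{2\pi}\int_{|u|>m}|\Phi^f(u)|^2du .$$

Thus $B(m)$ is the squared bias, and $V(m)/n$ is the usual bound on the integrated variance. The function $V$ is an increasing bijection of $[0,\infty)$, and we write $m_v=V^{-1}(v)$.

Let $H_m$ be the real Hilbert space of functions with $\psi(-u)=\overline{\psi(u)}$, with scalar product $\langle\psi,\psi'\rangle_m=\int_{|u|\le m}\psi\overline{\psi'}\,d\mu$. Put

$$U_j(u)=e^{iuY_j}-\Phi^g(u),\qquad Z_n=n^{-1/2}\sum_{j=1}^nU_j,\qquad Q_n(m)=\|Z_n\|_m^2 .$$

As noted in Butucea (2004), Plancherel's formula leaves no cross term:

$$n\,ISE(m)=nB(m)+Q_n(m).\tag{2}$$

The cross-validation criterion is

$$\|f_{n,m}\|^2-\frac2{n(n-1)}\sum_{j\ne k}\int_{|u|\le m}e^{iu(Y_j-Y_k)}\mu(du).$$

It equals $\frac{n+1}{n-1}CV_2(m)$, where

$$CV_\kappa(m)=-\|\Phi_n\|_m^2+\frac{\kappa V(m)}{n+1}.$$

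Let $\hat m_\kappa$ be the smallest minimizer of $CV_\kappa$ over $\{m:V(m)\le n\}$. Ordinary cross-validation corresponds to $\kappa=2$.

We next describe the limit of $Q_n(m)$. For an integrable $p\ge0$ and a real white noise $W$, let

$$G^p(u)=\int e^{iux}\sqrt{p(x)}\,dW(x),\qquad Q^p(m)=\|G^p\|_m^2 .$$

Then $Q^p(m)$ has the law of $\sum_l\lambda_l\xi_l^2$, where the $\xi_l$ are independent $N(0,1)$ and the $\lambda_l$ are the eigenvalues of the covariance of $G^p$ in $H_m$. We have

$$\sum_l\lambda_l=V(m)\|p\|_1,\qquad\sum_l\lambda_l^2=\iint_{|u|,|u'|\le m}|\Phi^p(u-u')|^2\mu(du)\mu(du'),\tag{3}$$

$$\lambda^p(m):=\max_l\lambda_l=\sup_{\|\zeta\|=1}\int_{|u|\le m}|\Phi^{\zeta\sqrt p}|^2d\mu .\tag{4}$$

The supremum is the same over real and over complex $\zeta$, and it is nondecreasing in $m$. The Gaussian concentration inequality gives

$$P\Big(Q^p(m)^{1/2}>(V(m)\|p\|_1)^{1/2}+x\Big)\le\exp\Big(-\frac{x^2}{2\lambda^p(m)}\Big),\qquad x>0.\tag{5}$$

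The process $\bar G^g=G^g-G^g(0)\Phi^g$ has the covariance of $U_1$, which is dominated by that of $G^g$. For fixed $m$, the variable $Q_n(m)$ therefore converges in law to $\bar Q^g(m)=\|\bar G^g\|_m^2$. We need bounds that are uniform in $m$.

**Lemma 1** *For $f\in\mathcal D$ and $m>0$,*

$$|E_f[Q_n(m)]-V(m)|\le\|f\|^2,\qquad \mathrm{Var}_f[Q_n(m)]\le\frac{16V(m)^2}{n}+2\lambda^g(m)V(m).$$

*For $0<t<t'$ there is a constant $C$, depending only on $t$ and $t'$, such that*

$$P_f\big(Q_n(m)>t'V(m)\big)\le P\big(\bar Q^g(m)>tV(m)\big)+Cn^{-1/2}.$$

*Proof.* Write $V=V(m)$. The mean is $V-\|\Phi^g\|_m^2$, and $\|\Phi^g\|_m\le\|f\|$. In $Q_n(m)=n^{-1}\sum_{j,k}\langle U_j,U_k\rangle_m$, the diagonal and off-diagonal parts are uncorrelated. The first has variance at most $16V^2/n$, because $\|U_j\|_m^2\le4V$. The second has variance at most $2E_f\langle U_1,U_2\rangle_m^2\le2\lambda^g(m)V$.

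For the last bound we use Lindeberg's method. Take a smooth $\chi$ with $I[x\ge t']\le\chi(x)\le I[x>t]$. The function $\psi\mapsto\chi(\|\psi\|_m^2/V)$ has third derivative bounded by $CV^{-3/2}$. Replace the $U_j$ one at a time by independent copies of $\bar G^g$. The first two moments agree, and the third moments of the norms are $O(V^{3/2})$. Each replacement thus changes the expectation by $O(n^{-3/2})$. □

The following integral test measures how far the stochastic error rises above its mean as the bandwidth decreases:

$$\Gamma(p)=\inf\Big\{t>0:\int_1^\infty P\big(Q^p(m_v)>tv\big)\frac{dv}v<\infty\Big\},\qquad\Gamma_\eta=\sup_{f\in\mathcal D}\Gamma(f\star\eta).$$

By Lemma 2 below, $\bar Q^g$ may be used in place of $Q^g$. A cruder index is read directly from $\Phi^\eta$:

$$\Omega(m)=\sup_a\mu\big([a,a+1]\cap[-m,m]\big),\qquad\sigma_\eta=\inf\Big\{t>0:\int_1^\infty e^{-tv/\Omega(m_v)}\frac{dv}v<\infty\Big\}.$$

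Our assumption on the noise is

$$\|\eta\|_*:=\sum_{k\in\mathbb Z}\ \sup_{[k,k+1]}\eta<\infty.\tag{A}$$

It holds whenever $\eta(x)$ is dominated by a bounded, integrable, nonincreasing function of $|x|$.

**Theorem 1** *1) Let $\kappa\ge2$ and $\kappa>\Gamma_\eta$. Then, for every $f\in\mathcal F$,*

$$R_n(f_{n,\hat m_\kappa},f)\le\kappa-1+o_P(1).$$

*2) Assume (A) and let $0<c<\Gamma_\eta-1$. For every sequence of estimators $T_n$ there is $f\in\mathcal F$ such that*

$$\limsup_{n\to\infty}P_f\big(R_n(T_n,f)>c\big)=1 .$$

*If $\Gamma_\eta=\infty$, then $f$ can be chosen so that $R_n(T_n,f)\to\infty$ in probability along a subsequence. In both cases one may require $\int|\Phi^f|^2\omega<\infty$, for any given continuous weight $\omega\ge1$.*

**Corollary 2** *Under (A),*

$$C_\eta=\max(1,\Gamma_\eta-1),$$

*and this number is finite if and only if $\sigma_\eta<\infty$. If $\Gamma_\eta<2$, and in particular if $\sigma_\eta=0$, ordinary cross-validation is asymptotically optimal. If $\Gamma_\eta>2$, no estimator is.*

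When $\Gamma_\eta=2$, the penalty $\kappa=2+\varepsilon$ gives the factor $1+\varepsilon$ for every $\varepsilon>0$. We do not know whether $\kappa=2$ is optimal in that case. The density in part 2) is fixed and as smooth as we wish, but it depends on the estimators and it may have heavy tails.

The formula can be understood as follows. At some high frequency, sampling fluctuations alone bring $Q_n$ close to $\Gamma_\eta V$. They then look like a true component of $f$ with squared norm $(\Gamma_\eta-1)V/n$. An estimator has to discard both, whereas the best bandwidth recovers the true component at the cost $V/n$.

*Proof of Theorem 1.* For $f\in\mathcal D$ put

$$\rho_n=\rho_n(f)=\min_{m\ge0}\{nB(m)+V(m)\},$$

and let $m^*$ be a minimizer. We have $\rho_n=o(n)$. If $f\in\mathcal F$, then $B$ is positive everywhere, so $\rho_n\to\infty$.

**Reduction of the criterion.** The following result and its proof do not depend on the dimension.

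**Proposition 1** *Let $f\in\mathcal F$ and $\kappa\ge2$. Let $\hat m$ minimize $CV_\kappa$ over $\mathcal M_n$, where $\mathcal M_n$ is $\{m:V(m)\le n\}$ or $[0,\infty)$. Suppose that $\lambda^g(m)=o(V(m))$ as $m\to\infty$, and that for some $t<\kappa$*

$$P_f\big(Q_n(m)\le tV(m)\text{ for all }m\in\mathcal M_n\text{ with }V(m)\ge\rho_n\big)\to1.\tag{6}$$

*Then $n\inf_{m\ge0}ISE(m)=(1+o_P(1))\rho_n$ and $R_n(f_{n,\hat m},f)\le\kappa-1+o_P(1)$.*

*Proof.* Put $\kappa_n=\kappa n/(n+1)$ and $X(m)=\sqrt n\,(\langle Z_n,\Phi^g\rangle_m-\langle Z_n,\Phi^g\rangle_{m^*})$. Up to a term that does not depend on $m$, $nCV_\kappa(m)$ equals

$$M(m)=nB(m)+\kappa_nV(m)-Q_n(m)-2X(m).$$

For large $n$ we have $m^*\in\mathcal M_n$, and so $M(\hat m)\le M(m^*)\le\kappa\rho_n$.

If $V(m)\ge\rho_n$, then $m\ge m^*$, and $X(m)^2\le Q_n(m)\,nB(m^*)\le Q_n(m)\rho_n$ by the Cauchy-Schwarz inequality. On the event in (6), all such $m\in\mathcal M_n$ satisfy

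$$M(m)\ge(\kappa_n-t)V(m)-2\big(tV(m)\rho_n\big)^{1/2}.$$

Hence there is a constant $K\ge1$ such that $P_f(V(\hat m)\le K\rho_n)\to1$.

Fix $\varepsilon\in(0,1)$ and define $a_j$ by $V(a_j)=j\varepsilon\rho_n$, for $0\le j\le\lceil K/\varepsilon\rceil$. On this range $\lambda^g=o(\rho_n)$. Lemma 1 gives $Q_n(a_j)=V(a_j)+o_P(\rho_n)$. Moreover,

$$E_f[X(a_j)^2]\le\lambda^g(a_j\vee m^*)\,n|B(a_j)-B(m^*)|\le o(\rho_n)\,(nB(a_j)+\rho_n).$$

For $a_{j-1}\le m\le a_j$, monotonicity gives $|Q_n(m)-V(m)|\le(\varepsilon+o_P(1))\rho_n$, and Cauchy-Schwarz gives

$$|X(m)-X(a_j)|^2\le\big(Q_n(a_j)-Q_n(a_{j-1})\big)\,nB(m)=(\varepsilon+o_P(1))\rho_n\,nB(m).$$

The function $r(m)=nB(m)+V(m)$ dominates $\rho_n$, $nB(m)$ and $nB(a_j)$. Since $\varepsilon$ is arbitrary,

$$\sup_{V(m)\le K\rho_n}\frac{|Q_n(m)-V(m)|+|X(m)|}{r(m)}\to_P0 .$$

Uniformly on this range we thus have $n\,ISE=(1+o_P(1))r$ and $M=nB+(\kappa-1)V+o_P(r)$. As $\kappa\ge2$,

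$$(1-o_P(1))\,r(\hat m)\le M(\hat m)\le M(m^*)\le(\kappa-1+o_P(1))\rho_n .$$

Outside this range, (2) gives $n\,ISE(m)\ge Q_n(m_{K\rho_n})\ge(1-o_P(1))\rho_n$. Both assertions follow. □

**Upper bound.** Let $f\in\mathcal F$ and $\Gamma(g)<\kappa$. By Lemma 2, $\lambda^g(m)=o(V(m))$. Choose $\Gamma(g)<t<t'<\kappa$, and then $q>1$ with $t/q>\Gamma(g)$ and $qt'<\kappa$. Define $x_j$ by $V(x_j)=q^j$. By Lemma 2, the series $\sum_jP(\bar Q^g(x_j)>tq^j)$ converges. Lemma 1 then gives

$$\sum_{j:\ \rho_n\le q^j\le qn}P_f\big(Q_n(x_j)>t'q^j\big)\le o(1)+O\big(n^{-1/2}\log n\big).$$

As $Q_n$ is nondecreasing, (6) holds with $qt'$ in place of $t$. Proposition 1 proves part 1).

**Lower bound.** Fix the estimators $T_n$ and the weight $\omega$. The set $\mathcal D_\omega$ of densities with $\int|\Phi^f|^2\omega<\infty$ is complete for the distance

$$\|f-f'\|_1+\Big(\int|\Phi^f-\Phi^{f'}|^2\omega\Big)^{1/2}.$$

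Convolution with Fejér kernels shows that the band-limited densities are dense in it. For each $R$, those with spectrum in $[-R,R]$ form a closed set. This set has empty interior, as one sees by mixing in a little of a Fejér density with a larger spectrum. The band-limited densities are therefore a meagre subset.

For $c>0$ and an integer $N\ge2$, put

$$\mathcal O(c,N)=\Big\{f\in\mathcal D_\omega:\ P_f\big(n\|T_n-f\|^2>c\rho_n(f)\big)>1-1/N\ \text{ for some }n\ge N\Big\}.$$

We have $|\rho_n(f)^{1/2}-\rho_n(f')^{1/2}|\le\sqrt n\|f-f'\|$, and the law of the sample is continuous in $f$ for the total variation distance. By Fatou's lemma, $\mathcal O(c,N)$ is open.

**Proposition 2** *A band-limited density $f_0$ belongs to the closure of $\mathcal O(c,N)$ in each of the following cases:*

*(a) $V(m+1)/V(m)$ does not tend to $1$ as $m\to\infty$;*

*(b) $V(m+1)/V(m)\to1$, (A) holds, and $\Gamma(f_0\star\eta)>c+1$.*

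We first deduce part 2) from this proposition. Suppose that $\Gamma_\eta<\infty$, and let $c<c'<\Gamma_\eta-1$. By Lemma 2, the set $\{f\in\mathcal D_\omega:\Gamma(f\star\eta)>c'+1\}$ is open and nonempty. Each $\mathcal O(c',N)$ is dense in it. By Baire's theorem, it contains some $f\in\mathcal F\cap\bigcap_N\mathcal O(c',N)$. The proof of the upper bound showed that $n\inf_mISE(m)=(1+o_P(1))\rho_n$. Hence $\limsup_nP_f(R_n(T_n,f)>c)=1$.

If $\Gamma_\eta=\infty$, Lemma 2 gives $\Gamma(f_0\star\eta)=\infty$ for all $f_0$. Every $\mathcal O(N,N)$ is then dense, and there is $f\in\mathcal F\cap\bigcap_N\mathcal O(N,N)$. Since $E_f[n\,ISE(m^*)]\le\rho_n$, Markov's inequality shows that $R_n(T_n,f)\to\infty$ in probability along a subsequence. Note that this last argument also applies in case (a), without assumption (A).

*Proof of Proposition 2.* Suppose that a ball around $f_0$ does not meet $\mathcal O(c,N)$. With $\alpha=1/N$, this means that

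$$P_f\big(n\|T_n-f\|^2\le c\rho_n(f)\big)\ge\alpha\qquad\text{for all }f\text{ in the ball and all }n\ge N.\tag{7}$$

Let $[-R,R]$, with $R\ge5$, contain the spectrum of $f_0$. The densities with spectrum in $[-1,1]$ form a bounded subset of $\mathcal D_\omega$. For all small $\varepsilon>0$, the mixture $(1-\varepsilon)f_0+\varepsilon f'$ thus lies in the ball of half the radius, for every such density $f'$.

In both cases we construct events of which only boundedly many can occur together, and we show that their probabilities have an arbitrarily large sum.

**Case (a).** There is $q>1$ with $V(m+1)\ge q^2V(m)$ for arbitrarily large $m$. Define $x_j$ by $V(x_j)=q^j$. Then $x_j\to\infty$, and $x_j-x_{j-1}\le1$ infinitely often. Fix an integer $J$. By Lemma 5, there are $\ell\in(0,1]$ and a set $\mathcal J$ of $J$ indices such that

$$x_j>R,\qquad x_j-x_{j-1}\le4\ell,\qquad x_{j+1}-x_j\ge\ell\qquad(j\in\mathcal J).$$

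Fix a complex Schwartz function $\chi$ with $I_{[-4,0]}\le\Phi^\chi\le I_{[-5,1]}$, and put

$$z_j(y)=2\ell\,\mathrm{Re}\big(\chi(\ell y)e^{-ix_jy}\big),\qquad\text{so that}\qquad\Phi^{z_j}(u)=\Phi^\chi\big((|u|-x_j)/\ell\big).$$

Lemma 4 provides functions $b_j$ with $b_j\star\eta=z_j$, and a density $f_1$ that dominates them up to a constant. The spectrum of $b_j$ lies in $[-x_{j+1},x_{j+1}]$, and

$$q^j-q^{j-1}\le\|b_j\|^2=\int|\Phi^{z_j}|^2d\mu\le q^{j+1}.$$

Let $k_\ell$ be the density in Lemma 4, and define $\theta>0$ by $\theta^2(1-1/q)=4cq$. Set

$$\bar f=(1-\varepsilon)f_0+\frac\varepsilon2(k_\ell+f_1),\qquad f^{(n,j)}=\bar f+\theta n^{-1/2}b_j .$$

For large $n$, all the $f^{(n,j)}$ are densities in the ball, and $\rho_n(f^{(n,j)})\le q^{j+1}$. Since $\theta^2\|b_j\|^2\ge4cq^{j+1}$, (7) and the triangle inequality show that

$$A_j=\big\{cq^{j+1}\le n\|T_n-\bar f\|^2\le(\theta+\sqrt c)^2q^{j+1}\big\}$$

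has probability at least $\alpha$ under $f^{(n,j)}$.

By Lemma 4, $\int z_j^2/(\bar f\star\eta)\le C/\varepsilon$, where $C$ depends only on $\chi$ and $\eta$. The likelihood ratio of the sample therefore has second moment at most $\exp(C\theta^2/\varepsilon)$ under $\bar f$. By Cauchy-Schwarz,

$$P_{\bar f}(A_j)\ge\alpha^2\exp(-C\theta^2/\varepsilon).$$

At most $K$ of the events $A_j$ occur together, where $K$ depends only on $c$ and $q$. Thus $J\alpha^2\exp(-C\theta^2/\varepsilon)\le K$, which is false for large $J$.

**Case (b).** Write $g_0=f_0\star\eta$. Choose $c<\beta<\beta'<t-1$ with $t<\Gamma(g_0)$. Then choose $\varepsilon>0$ and $q-1>0$ so small that

$$cq<(1-\varepsilon)^2\beta,\qquad tq<\Gamma(g_0).$$

Define $x_j$ by $V(x_j)=q^j$. By Lemma 2,

$$\sum_jP\big(\bar Q^{g_0}(x_j)>tq^j\big)=\infty.\tag{8}$$

Since $V(m+1)/V(m)\to1$, we have $x_{j+1}-x_j\to\infty$ and $\Omega(m)=o(V(m))$. By Lemma 2, $\lambda^{g_0}(m)=o(V(m))$. Let $\lambda_0$ and $c_0$ be the constants of Lemma 3 for $\alpha,\beta,\beta',t$. Take $j_0$ such that

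$$x_{j+1}\ge x_j+R,\qquad\lambda^{g_0}(x_j)\le\lambda_0q^j\qquad(j\ge j_0).$$

*The perturbations.* Fix $j\ge j_0$. Let $q^j\lambda_{jl}$ be the positive eigenvalues of the covariance of $\bar G^{g_0}$ in $H_{x_j}$, with orthonormal eigenvectors $\psi_{jl}$. Then $\lambda_{jl}\le\lambda_0$ and $\sum_l\lambda_{jl}\le1$. We keep finitely many of them, enough for $S_j(\theta)=\sum_l\lambda_{jl}\theta_l^2$ to satisfy

$$P(S_j(\xi)>t)\ge\tfrac12P\big(\bar Q^{g_0}(x_j)>tq^j\big).\tag{9}$$

The functions

$$\zeta_{jl}(y)=(q^j\lambda_{jl})^{-1/2}\langle e^{iy\,\cdot}-\Phi^{g_0},\psi_{jl}\rangle_{x_j}$$

are real and bounded. Under $g_0$ they are centred and, for fixed $j$, orthonormal. Put $z_{jl}=g_0\zeta_{jl}$. Its spectrum lies in $[-x_j-R,x_j+R]$, and the eigenvalue equation reads

$$\Phi^{z_{jl}}=(q^j\lambda_{jl})^{1/2}\psi_{jl}\qquad\text{on }[-x_j,x_j].$$

Fix $J>j_0$. Apply Lemma 4 to all the $z_{jl}$ with $j_0\le j\le J$, obtaining functions $b_{jl}$ and one density $f_1$. Put

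$$b_{j,\theta}=\sum_l\theta_lb_{jl},\qquad\bar f=(1-\varepsilon)f_0+\varepsilon f_1,\qquad f^{(n,j,\theta)}=\bar f+(1-\varepsilon)n^{-1/2}b_{j,\theta}.$$

Let $\Pi_j$ be the orthogonal projection of $L_2$ onto the functions with spectrum in $[-x_j,x_j]$. Then

$$\|\Pi_jb_{j,\theta}\|^2=q^jS_j(\theta),\qquad\Pi_{j+1}b_{j,\theta}=b_{j,\theta}.$$

For fixed $\theta$ and large $n$, $f^{(n,j,\theta)}$ is a density in the ball, and $\rho_n(f^{(n,j,\theta)})\le q^{j+1}$.

*The events.* Put $D_n=\sqrt n(T_n-\bar f)$, $a=((1-\varepsilon)\sqrt\beta-\sqrt{cq})^2>0$ and $a'=(\sqrt{\beta'}+\sqrt{cq})^2$. Define

$$A_j=\big\{aq^j\le\|\Pi_jD_n\|^2\le a'q^j,\quad\|D_n-\Pi_{j+1}D_n\|^2\le a'q^j\big\}.$$

If $\beta\le S_j(\theta)\le\beta'$, then (7) shows that $A_j$ has probability at least $\alpha$ under $f^{(n,j,\theta)}$, for large $n$.

If $A_j$ and $A_k$ both occur and $j<k$, then

$$aq^k\le\|D_n\|^2\le\|\Pi_kD_n\|^2+\|D_n-\Pi_{j+1}D_n\|^2\le2a'q^k .$$

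So at most $K=2+\log(2a'/a)/\log q$ of these events occur together.

*Passage to the Gaussian limit.* Under $f^{(n,j,\theta)}$ the observations have density

$$(1-\varepsilon)\,p_{n,\theta}+\varepsilon f_1\star\eta,\qquad p_{n,\theta}=g_0\Big(1+n^{-1/2}\sum_l\theta_l\zeta_{jl}\Big).$$

Such a sample is obtained from a sample $(Y_k')$ of density $p_{n,\theta}$ by replacing each point, with probability $\varepsilon$, by a draw from $f_1\star\eta$. The probability of $A_j$ is therefore the expectation of a $[0,1]$-valued function $\varphi_{n,j}$ of $(Y'_k)$, and this function does not depend on $\theta$.

Under $\theta=0$, the vector $\Delta_{n,j}=n^{-1/2}\sum_k(\zeta_{jl}(Y_k'))_l$ tends in law to a standard normal vector $\xi$. The log-likelihood ratio of $(Y_k')$ is $\theta\cdot\Delta_{n,j}-|\theta|^2/2+o_P(1)$. Along a subsequence common to the finitely many $j$, the pair $(\varphi_{n,j},\Delta_{n,j})$ converges in law to some $(\tilde\varphi_j,\xi)$. Put $\varphi_j(\xi)=E[\tilde\varphi_j\mid\xi]$. By Le Cam's third lemma (van der Vaart (1998), Theorem 6.6), for every $\theta$ and along this subsequence,

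$$P_{f^{(n,j,\theta)}}(A_j)\to E\big[\tilde\varphi_je^{\theta\cdot\xi-|\theta|^2/2}\big]=E[\varphi_j(\xi+\theta)].$$

The limit is at least $\alpha$ whenever $\beta\le S_j(\theta)\le\beta'$, so Lemma 3 applies to $\varphi_j$. For $\theta=0$ all the densities equal $\bar f$. Using (9), we obtain

$$K\ge\sum_{j=j_0}^JE[\varphi_j(\xi)]\ge\frac{c_0}2\sum_{j=j_0}^JP\big(\bar Q^{g_0}(x_j)>tq^j\big).$$

Neither $K$ nor $c_0$ depends on $J$, and this contradicts (8). Proposition 2 and Theorem 1 are proved. Corollary 2 follows from the theorem and part 3) of Lemma 2. □

## 3 Other frameworks

We now treat the classical noises, then a family lying between the two regimes, and finally multivariate observations.

### 3.1 Polynomial and exponential noise

Assumption (A) is not needed here.

**Theorem 3** *Suppose that (1) holds.*

*1) If the noise is polynomial, or exponential of index $s<1$, then for every $f\in\mathcal F$*

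$$\frac{ISE(\hat m_2)}{\inf_{m\ge0}ISE(m)}\to_P1 .$$

*2) Suppose that the noise is exponential of index $s\ge1$, and let $\omega\ge1$ be continuous. For every sequence of estimators $T_n$ there is $f\in\mathcal F$, with $\int|\Phi^f|^2\omega<\infty$, such that $R_n(T_n,f)\to\infty$ in probability along a subsequence.*

*Proof.* 1) Put $\delta=1$ for polynomial noise and $\delta=1-s$ otherwise. Integrating (1) gives $\sup_{|u|\le m}w(u)\le Cm^{-\delta}V(m)$ and $\log V(m)\le Cm$ for large $m$. By (3),

$$\lambda^g(m)^2\le2\pi\|g\|^2\,V(m)\sup_{|u|\le m}w(u)\le C'm^{-\delta}V(m)^2 .$$

For $t>1$ and large $v$, (5) now bounds $P(Q^g(m_v)>tv)$ by $\exp(-c(\log v)^{\delta/2})$ with some $c>0$. This is integrable against $dv/v$. Hence $\Gamma_\eta\le1$, and part 1) of Theorem 1 applies with $\kappa=2$.

2) Here $\liminf m^{-1}\log V(m)>0$, so $V(m+1)/V(m)$ does not tend to $1$. Case (a) of Proposition 2 and the Baire argument following its statement give the result. □

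### 3.2 The critical noise

Finite values of $C_\eta$ larger than one do occur, for noise slightly less smooth than the Cauchy law. Let $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$ be the dilogarithm.

**Theorem 4** *Assume (A) and $|\Phi^\eta(u)|=e^{-\Psi(|u|)}$, where $\Psi$ is continuously differentiable for large $u$ and $\Psi'(u)\log u\to\gamma\in(0,\infty)$. Then*

$$\Gamma_\eta=\inf_{0<a\le1/\|\eta\|_\infty}\ \frac1a\Big(4\pi\gamma+\int\mathrm{Li}_2\big(a\eta(x)\big)dx\Big).\tag{10}$$

Since $x\le\mathrm{Li}_2(x)\le\pi^2x/6$ on $[0,1]$, it follows that $1\le\Gamma_\eta-4\pi\gamma\|\eta\|_\infty\le\pi^2/6$.

For example, $\exp(-\int_0^{|u|}dv/\log(e+v))$ is a characteristic function by Pólya's criterion. Its density is bounded and $O(x^{-2})$, and $\eta(0)\ge1/\pi$. Thus $4\le C_\eta<\infty$. Adding an independent Laplace variable of large scale keeps $\gamma=1$ and makes $\|\eta\|_\infty$ small. Cross-validation then becomes asymptotically optimal.

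*Proof.* Denote the right-hand side of (10) by $F(\eta)$. We first show that $\Gamma(g)=F(g)$ for $g=f\star\eta$.

Put $L=\gamma^{-1}\log m$ and $w_m=w\,I[|u|\le m]$. For large $m$ we have $\sup w_m=w(m)$. L'Hôpital's rule gives $\int w_m^k\sim w(m)^kL/k$, and in particular $V(m)\sim w(m)L$. With $u_{k+1}=u_1$, the eigenvalues associated with $Q^g(m)$ satisfy

$$\sum_l\lambda_l^k=\int_{\mathbb R^k}\prod_{j=1}^k\Phi^g(u_j-u_{j+1})\,w_m(u_j)\,du .$$

Substitute $u_j=u_1+z_j$, with $z_1=0$. For fixed $z$, the integral $\int\prod_jw_m(u_1+z_j)du_1$ is at most $\int w_m^k$ by Hölder's inequality. It is equivalent to $\int w_m^k$ because $\Psi'\to0$. As $\Phi^g$ is integrable, dominated convergence gives

$$\sum_l\lambda_l^k\sim\frac{L}{2\pi k}\,(2\pi w(m))^k\int g^k.\tag{11}$$

By (4), $\lambda^g(m)\le2\pi w(m)\|g\|_\infty$. This bound is asymptotically exact, by (11) and the inequality $\lambda^g(m)\ge\sum_l\lambda_l^{k+1}/\sum_l\lambda_l^k$ with $k$ large.

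Now take $\tau=a/(4\pi w(m))$ in the expansion

$$\log E\big[e^{\tau Q^g(m)}\big]=\sum_{k\ge1}\frac{(2\tau)^k}{2k}\sum_l\lambda_l^k .$$

The bound $\sum_l\lambda_l^k\le\lambda^g(m)^{k-1}V(m)$ lets us pass to the limit term by term. For $a<1/\|g\|_\infty$ we get

$$L^{-1}\log E\big[e^{\tau Q^g(m)}\big]\to\frac1{4\pi}\int\mathrm{Li}_2(ag).$$

For $a>1/\|g\|_\infty$ the expectation is infinite when $m$ is large. These functions are monotone in $a$, so

$$L^{-1}\log\inf_{\tau\ge0}E\big[e^{\tau(Q^g(m)-tV(m))}\big]\to-\mathcal I(t),\qquad\mathcal I(t)=\max_{0\le a\le1/\|g\|_\infty}\frac{at-\int\mathrm{Li}_2(ag)}{4\pi}.$$

This Chernoff bound is exact on the logarithmic scale. Indeed, let $1<t<t'$. Apply Lemma 3 at the level $t'$ to the normalized eigenvalues $\lambda_l/V(m)$, with $\varphi=I[S>t]$, $\alpha=1/2$ and $t-1<\beta<\beta'<t'-1$. Its hypothesis holds for large $m$, by Chebyshev's inequality and (13). Letting $t'$ decrease to $t$, we get

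$$P\big(Q^g(m)>tV(m)\big)=m^{-\mathcal I(t)/\gamma+o(1)}.$$

With $v=V(m)$ we have $dv/v=m^{o(1)}dm$. The integral defining $\Gamma(g)$ thus converges if $\mathcal I(t)>\gamma$ and diverges if $\mathcal I(t)<\gamma$. This means that $\Gamma(g)=F(g)$.

Finally, $\|g\|_\infty\le\|\eta\|_\infty$ and $\mathrm{Li}_2$ is convex, so $F(g)\le F(\eta)$ by Jensen's inequality. When $f$ runs through an approximate identity, $g\to\eta$ in $L_1$ and uniformly, and so $F(g)\to F(\eta)$. □

### 3.3 Multivariate observations

Let the observations take values in $\mathbb R^d$. All definitions are unchanged, with $|u|$ the Euclidean norm and $(2\pi)^d$ in place of $2\pi$. The stochastic error is now averaged over whole spheres of frequencies. This averaging suffices, much as in the ergodic theorem for spheres of Jones (1993), although our proof is direct.

**Theorem 5** *Let $d\ge2$, and suppose that $|\Phi^\eta(u)|$ is positive and depends only on $|u|$. For $n\ge2$, the criterion $CV_2$ almost surely has a smallest minimizer $\hat m$ over $[0,\infty)$. For every $f\in\mathcal F$,*

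$$\frac{ISE(\hat m)}{\inf_{m\ge0}ISE(m)}\to_P1 .$$

No condition is imposed on the decay of $\Phi^\eta$, on the smoothness or the tails of $f$, or on the range of bandwidths. By a linear change of variables, the theorem covers every nondegenerate Gaussian noise $N(0,\Sigma)$, with the cut-off sets $\{u^\top\Sigma u\le m^2\}$.

*Proof.* Let $\Lambda(t)$ be the mean of $e^{itu_1}$ over the unit sphere. The standard bounds for Bessel functions give, for $d\ge2$,

$$|\Lambda(t)|+|\Lambda'(t)|\le C(1+t)^{-1/2},\qquad t\ge0.\tag{12}$$

The observations are almost surely distinct. The mean of $|\Phi_n|^2$ over the sphere $|u|=r$ then tends to $1/n<2/(n+1)$ as $r\to\infty$. Hence $CV_2(m)\to\infty$, and $\hat m$ exists.

We check the two hypotheses of Proposition 1. Let $D=|Y_1-Y_2|$. By (3), (12) and dominated convergence,

$$\lambda^g(m)^2\le E_f\Big[\Big(\int_0^m\Lambda(rD)\,dV(r)\Big)^2\Big]=o(V(m)^2).$$

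For (6), let $S_n(r)$ be the mean of $|Z_n|^2$ over $|u|=r$. As $w$ is radial, $Q_n(m)=\int_0^mS_n(r)dV(r)$. The diagonal terms of $S_n(r)$ add up to a number within $3\sup_{|u|=r}|\Phi^g(u)|$ of $1$, and this error tends to $0$ as $r\to\infty$. The remaining part is

$$W_n(r)=\frac1n\sum_{j\ne k}h_r(Y_j,Y_k),$$

where $h_r(x,y)$ is obtained from $\Lambda(r|x-y|)$ by centring in each variable.

For any symmetric kernel $h$ that is centred in each variable,

$$E\Big[\Big(\frac1n\sum_{j\ne k}h(Y_j,Y_k)\Big)^4\Big]\le C\,E[h(Y_1,Y_2)^4].$$

Indeed, a term of the expansion vanishes unless each of its indices occurs at least twice. This leaves $O(n^4)$ terms, each bounded by Hölder's inequality. Also, centring multiplies the $L_4$ norm of a kernel by at most $4$.

Let $k\ge1$ be an integer. The density of $Y_1-Y_2$ is bounded by $\|f\|^2$, so $E_f[D^{-3/2}]<\infty$. By (12),

$$E_f[W_n(k)^4]\le C\,E_f[(1+kD)^{-2}]\le C'k^{-3/2}.$$

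For $r,r'\in[k,k+1]$, (12) also gives a bound that is free of $D$:

$$|\Lambda(rD)-\Lambda(r'D)|\le C(kD)^{-1/2}\min(1,|r-r'|D)\le C\big(|r-r'|/k\big)^{1/2}.$$

So $W_n(r)-W_n(r')$ has $L_4$ norm at most $C(|r-r'|/k)^{1/2}$. The process $W_n$ is continuous. Chaining along the dyadic points of $[k,k+1]$ gives

$$\Big(E_f\sup_{k\le r\le k+1}|W_n(r)-W_n(k)|^4\Big)^{1/4}\le C\sum_{l\ge0}2^{l/4}\big(2^{-l}/k\big)^{1/2}\le C'k^{-1/2}.$$

Summing over $k$, we get $E_f[\sup_{r\ge M}W_n(r)^4]\le CM^{-1/2}$ for all integers $M\ge1$, uniformly in $n$. Thus $\sup_{r\ge M}|S_n(r)-1|\to_P0$ as $M\to\infty$, uniformly in $n$.

For $m\ge M$,

$$|Q_n(m)-V(m)|\le Q_n(M)+V(M)+V(m)\sup_{r\ge M}|S_n(r)-1|.$$

We have $E_f[Q_n(M)]\le V(M)$ and $\rho_n\to\infty$. Letting first $n$ and then $M$ tend to infinity, we obtain

$$\sup_{m:\ V(m)\ge\rho_n}\Big|\frac{Q_n(m)}{V(m)}-1\Big|\to_P0 .$$

So (6) holds with $t=3/2$ and $\mathcal M_n=[0,\infty)$, and Proposition 1 completes the proof. □

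## 4 Auxiliary results

In this section $d=1$. The quantity $\|p\|_*$ is defined as in (A).

**Lemma 2** *Let $g=f\star\eta$ with $f\in\mathcal D$.*

*1) $\Gamma(g)$ does not change if $Q^g$ is replaced by $\bar Q^g$. If $q>1$ and $V(x_j)=q^j$, the series $\sum_{j\ge0}P(\bar Q^g(x_j)>tq^j)$ converges when $t/q>\Gamma(g)$ and diverges when $tq<\Gamma(g)$.*

*2) If $\Gamma(g)<\infty$, then $\lambda^g(m)=o(V(m))$.*

*3) Assume (A). Then $\lambda^g(m)\le12\pi\|\eta\|_*\Omega(m)$. If $\sigma_\eta=\infty$, then $\Gamma(g)=\infty$ for every $f$. If $\sigma_\eta<\infty$, put $C=1+(24\pi\|\eta\|_*\sigma_\eta)^{1/2}$. Then $\Gamma_\eta\le C^2$ and, for $f,f'\in\mathcal D$,*

$$\big|\Gamma(f\star\eta)^{1/2}-\Gamma(f'\star\eta)^{1/2}\big|\le C\|f-f'\|_1^{1/2}.$$

*Proof.* 1) We have $|Q^g(m)^{1/2}-\bar Q^g(m)^{1/2}|\le|G^g(0)|\,\|f\|$, where $G^g(0)$ is standard normal. For every $\delta>0$, the function $P(|G^g(0)|>\delta\sqrt v)$ is integrable against $dv/v$. This proves the first assertion. The second follows from monotonicity in $m$: for $q^{j-1}\le v\le q^j\le v'\le q^{j+1}$,

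$$P\big(\bar Q^g(m_v)>tqv\big)\le P\big(\bar Q^g(x_j)>tq^j\big)\le P\big(\bar Q^g(m_{v'})>tv'/q\big).$$

2) Suppose that $\lambda^g(m_{v_k})\ge\delta v_k$ for some $\delta>0$ and some $v_k\to\infty$. For $v\in[v_k,2v_k]$ we then have $P(Q^g(m_v)>tv)\ge P(\delta\xi_1^2>2t)>0$. The integral diverges for every $t$.

3) Let $z\in L_2$ be supported in $[k,k+1]$, and put $F(u)=e^{-iuk}\Phi^z(u)$. Then

$$\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|F|^2\le\int\big(|F|^2+2|F||F'|\big)\le6\pi\|z\|^2 .$$

Hence $\int_{|u|\le m}|\Phi^z|^2d\mu\le6\pi\Omega(m)\|z\|^2$. In (4), split $\zeta\sqrt p$ into its restrictions to the intervals $[k,k+1]$. By Cauchy-Schwarz, their norms add up to at most $\|p\|_*^{1/2}$. Therefore $\lambda^p(m)\le6\pi\|p\|_*\Omega(m)$, and (5) gives

$$\Gamma(p)^{1/2}\le\|p\|_1^{1/2}+(12\pi\|p\|_*\sigma_\eta)^{1/2}.$$

For every integrable $b$ we have $\||b|\star\eta\|_*\le2\|b\|_1\|\eta\|_*$. The bounds on $\lambda^g$ and on $\Gamma_\eta$ follow.

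Let $g'=f'\star\eta$. If $G^g$ and $G^{g'}$ are built from the same white noise, their difference has the law of $G^p$ with $p=(\sqrt g-\sqrt{g'})^2\le|f-f'|\star\eta$. The triangle inequality in $H_m$ gives $\Gamma(g)^{1/2}\le\Gamma(g')^{1/2}+\Gamma(p)^{1/2}$. This proves the continuity bound.

Finally, choose an integer $k\ge1$ such that $|\Phi^g|\ge1/2$ on $[-1/k,1/k]$. Some interval $[a,a+1/k]$ meets $[-m,m]$ in a set of $\mu$-measure at least $\Omega(m)/k$. Taking $\zeta(x)=\sqrt{g(x)}e^{-iax}$ in (4) gives $\lambda^g(m)\ge\Omega(m)/(4k)$. Since $P(\xi_1^2>x)\ge ce^{-x}$ for an absolute constant $c>0$,

$$P\big(Q^g(m_v)>tv\big)\ge c\exp\big(-4ktv/\Omega(m_v)\big).$$

Thus $\Gamma(g)\ge\sigma_\eta/(4k)$. □

The next lemma is the source of the exact constant. An event that has non-negligible probability under every shift of size slightly below $t-1$ is, without any shift, about as likely as a deviation to the level $t$, or more likely. The reason is that exponentially tilting a Gaussian quadratic form amounts to adding a Gaussian signal.

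**Lemma 3** *Let $\alpha\in(0,1)$ and $0<\beta<\beta'<t-1$. There are $\lambda_0,c_0>0$ with the following property. Let $(\lambda_l)$ be a finite or infinite sequence in $(0,\lambda_0]$ with $\sum_l\lambda_l\le1$, and put $S(x)=\sum_l\lambda_lx_l^2$. Suppose that a measurable function $\varphi$ with values in $[0,1]$ satisfies $E[\varphi(\xi+\theta)]\ge\alpha$ for all square summable $\theta$ with $\beta\le S(\theta)\le\beta'$. Then*

$$E[\varphi(\xi)]\ge c_0\inf_{\tau\ge0}E\big[e^{\tau(S(\xi)-t)}\big]\ge c_0P(S(\xi)>t).$$

*Proof.* For fixed $\theta$,

$$E[S(\xi+\theta)]=\sum_l\lambda_l+S(\theta),\qquad\mathrm{Var}[S(\xi+\theta)]\le(2+4S(\theta))\max_l\lambda_l.\tag{13}$$

We can therefore choose $\lambda_0$ so that $P(S(\xi+\theta)>t)\le\alpha/2$ whenever $S(\theta)\le\beta'$.

Put $b=(\beta+\beta')/2$ and $\delta=(\beta'-\beta)/2$. For $0\le\tau<1/(2\max_l\lambda_l)$, let $s_l^2=2\tau\lambda_l/(1-2\tau\lambda_l)$ and $a_l=\lambda_ls_l^2$. The sum $\sum_la_l$ increases continuously from $0$ to $\infty$ with $\tau$. We fix $\tau$ so that it equals $b$. Let $\vartheta_l=s_l\xi_l'$, where $\xi'$ is an independent copy of $\xi$. Then $\vartheta$ is almost surely square summable, and

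$$S(\vartheta)-b=\sum_la_l(\xi_l'^2-1).$$

At most $16b^2/\delta^2$ of the $a_l$ exceed $\delta^2/(16b)$. With probability bounded below in terms of $b$ and $\delta$, all the corresponding $|\xi_l'^2-1|$ are at most $\delta/(2b)$. These terms then contribute at most $\delta/2$. The other terms are independent of them and have total variance at most $\delta^2/8$. They contribute at most $\delta/2$ with probability at least $1/2$. Hence $P(\beta\le S(\vartheta)\le\beta')\ge p_0$, where $p_0>0$ depends only on $\beta$ and $\beta'$.

The coordinates of $\xi+\vartheta$ are independent, centred and normal, with variances $1/(1-2\tau\lambda_l)$. Its law thus has density $e^{\tau S}/E[e^{\tau S(\xi)}]$ with respect to the law of $\xi$. Consequently,

$$\frac{p_0\alpha}2\le E\big[\varphi(\xi+\vartheta)\,I[S(\xi+\vartheta)\le t]\big]\le\frac{e^{\tau t}\,E[\varphi(\xi)]}{E[e^{\tau S(\xi)}]}.$$

Take $c_0=p_0\alpha/2$. The second inequality of the lemma is Markov's inequality. □

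Let $k_1(x)$ be the average of the Fejér density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$. It has spectrum in $[-1,1]$, and $k_1(x)\ge c/(1+x^2)$ for some $c>0$. Put $k_\ell(x)=\ell k_1(\ell x)$.

**Lemma 4** *1) Let $z_1,\dots,z_J$ be nonzero, real, integrable, band-limited functions with integral zero. There are real integrable functions $b_j$, with integral zero and the same spectra, such that $b_j\star\eta=z_j$. There is also a density $f_1$ with spectrum in $[-1,1]$ such that $|b_j|\le Cf_1$ for all $j$ and some finite $C$.*

*2) There is $c>0$, depending only on $\eta$, such that $k_\ell\star\eta(y)\ge c\ell/(1+\ell^2y^2)$ for all $y$ and all $\ell\in(0,1]$.*

*Proof.* 1) By Wiener's lemma (Katznelson (2004), Chapter VIII), on any compact set $1/\Phi^\eta$ coincides with the Fourier transform of an integrable function. So $\Phi^{b_j}=\Phi^{z_j}/\Phi^\eta$ defines a real integrable $b_j$ with the required properties. Let $\chi$ be a Schwartz function with $\Phi^\chi=1$ on all the spectra. Then $b_j=b_j\star\chi$ and $|\chi|\le Ck_1$, so $|b_j|\le C|b_j|\star k_1$. Take $f_1$ proportional to $k_1\star\sum_j|b_j|$.

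2) Use $1+\ell^2(y-x)^2\le2(1+\ell^2y^2)(1+x^2)$, and integrate the lower bound for $k_\ell(y-x)$ against $\eta(x)dx$. □

**Lemma 5** *Let $x_j$ increase to infinity, and suppose that $\delta_j=x_j-x_{j-1}\le1$ infinitely often. For all $J$ and $R$ there is $\ell\in(0,1]$ such that at least $J$ indices satisfy $x_j>R$, $\delta_j\le4\ell$ and $\delta_{j+1}\ge\ell$.*

*Proof.* Suppose that there are fewer than $J$ such indices for every $\ell$. Taking $\ell=1$, we see that $\delta_j\le1<\delta_{j+1}$ happens only finitely often. So there is $j_0$ such that $\delta_j\le1$ and $x_j>R$ for all $j\ge j_0$.

Let $j\ge j_0$ and $\delta_{j+1}\ge\delta_j/2$. Then $j$ satisfies the three conditions for the number $\ell\in\{1,1/2,1/4,\dots\}$ with $\ell\le\delta_{j+1}<2\ell$. The sum of these $\delta_{j+1}$ is therefore at most $\sum_\ell2\ell J=4J$. For every $k\ge j_0$ it follows that

$$\sum_{j=j_0}^k\delta_{j+1}\le4J+\frac12\sum_{j=j_0}^k\delta_j .$$

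Hence $\sum_j\delta_j<\infty$, which contradicts $x_j\to\infty$. □
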